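# Efficiency under models for the outcome and covariate distributions: sharp conditions and global attainment

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of an outcome parameter when the outcome and the covariates each follow a marginal model and their dependence is unrestricted. Mao (2024) proposed a formula for the efficient score and an estimator that approaches it when a working regression model is correct. We show that the underlying tangent space formula holds for all marginal models if and only if the maximal correlation is below one. It holds for all twice differentiable models if and only if the two variables determine no nontrivial event in common. For smooth parametric margins we find the tangent set at every joint law. We then construct one estimator that has the proposed influence function at every joint law, without a working model or any condition on the dependence, and prove a matching local minimax bound. The construction requires some uniformity of the marginal estimators. This requirement can be dropped when only one margin is constrained. With two constrained margins, dropping it can leave the bound unattainable.

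**MSC2020 subject classifications:** Primary 62G20; secondary 62G05.

**Keywords and phrases:** Coupling, cross-fitting, Hellinger distance, maximal correlation, semiparametric efficiency, tangent space.

## 1. Introduction

How well can a feature of an outcome $Y$ be estimated if we have a model for $Y$, a model for a covariate $X$, and no knowledge of how the two are related? A natural answer is to find the scores allowed by each marginal model, intersect the two spaces, and project an influence function onto the intersection. Suppose, however, that $X\sim N(\gamma,1)$ and $Y\sim N(\beta,1+\beta^2)$, and that in truth $Y=X\sim N(0,1)$. Both models allow the score $X$. Yet moving both means to $t$ makes the variances differ by $t^2$, which forces mass of order $t^2$ off the diagonal. No differentiable path can do that. The intersection is a line, whereas the joint tangent space is $\{0\}$.

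Mao (2024) developed a general theory for this problem. His Lemma 1 and Theorem 1 take the intersection as the tangent space and compute the efficient score by alternating projections. His Theorem 2 uses a working model for $Y$ given $X$ to construct an augmented estimator. That estimator stays valid if the working model is wrong, and is efficient if the working model is right and the outcome distribution is unrestricted. With a restricted outcome distribution, efficiency is approached through a further limit in the number of iterations.

Two questions remain. The first is when the proposed score is the efficient one. The paths in the proof of Mao's Lemma 1 respect the covariate model but need not respect the outcome model, and the example above shows that this matters. The second is whether the bound can be reached without a correct working model. We answer both.

- Theorem 1 gives necessary and sufficient conditions on the joint law for the intersection formula. It rests on a Hellinger stability inequality for couplings whose constant is optimal up to a universal factor.
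- Theorem 2 replaces local efficiency by attainment at every joint law, with both margins modelled. Its finite-sample bounds give a guarantee for any number of independent covariates, one of the high-dimensional settings left open by Mao.
- Theorem 3 shows that pointwise efficiency of the marginal estimators is enough with one constrained margin, and is not enough with two.

The closest earlier work treats particular marginal models. Bickel, Ritov and Wellner (1991) constructed efficient estimators for known margins when the joint law dominates a positive multiple of their product, a condition that keeps the maximal correlation below one. Peng and Schick (2004, n.d.) treated parametric margins, for which Medovikov, Panchenko and Prokhorov (2024) also study efficient estimation. Liu et al. (2024) gave finite-sample bounds for known margins on finite alphabets. Berrett (2024) attained the bound with auxiliary marginal samples under Hölder conditions. Equality of the tangent space with an intersection also arises as a proviso for nested Markov models (Nabi, Guo and Liu, 2026).

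We borrow several tools. The repair of margins in Section 5.1 is the rounding step of Altschuler, Weed and Rigollet (2017). Sample splitting follows Schick (1986) and Klaassen (1987). Choosing an augmentation by its estimated variance is the idea of Rubin and van der Laan (2008), which we implement by subsampling (Politis and Romano, 1994). Our impossibility result is in the spirit of Ritov and Bickel (1990).

## 2. General theory

### 2.1. Set-up

We observe $n$ independent copies of $(Y,X)\sim P$, with nondegenerate components in standard Borel spaces. The model $\mathcal M$ consists of all laws with $P_X\in\mathcal M_X$ and $P_Y\in\mathcal M_Y$. Write $\|\cdot\|$ for the $L_2(P)$ norm and $L_2^0$ for the centered functions. Write $\|\cdot\|_1$ for the $L_1$ or total variation norm. For finite measures let
$$h^2(Q,R)=\int(\sqrt{dQ}-\sqrt{dR})^2\le\|Q-R\|_1 .$$
The empirical measure of $m$ observations is $\mathbb P_m$, and $\mathbb G_m=m^{1/2}(\mathbb P_m-P)$.

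A *path* with score $g$ is a family $(P_t)_{t\ge0}$, with $P_0=P$, that is differentiable in quadratic mean at zero (van der Vaart, 1998, §25.3). Let $\mathcal T,\mathcal T_X,\mathcal T_Y$ be the sets of all scores in the three models. Their closed linear spans are the tangent spaces. Denote the marginal ones by $\mathcal H_X,\mathcal H_Y$, with projections $\Pi_X,\Pi_Y$.

The margins of a path with score $g$ are paths with scores $E(g\mid X)$ and $E(g\mid Y)$ (Le Cam and Yang, 1988). Hence
$$\mathcal T\subset\mathcal H:=\{g\in L_2^0(P):E(g\mid X)\in\mathcal H_X,\ E(g\mid Y)\in\mathcal H_Y\}. \tag{1}$$
The space $\mathcal H$ is the intersection in Mao's Lemma 1.

The target $\theta=\theta(P_Y)$ is scalar; a vector can be estimated coordinatewise. We assume an initial estimator is available.

**(C1)** $m^{1/2}(\hat\theta_{\rm init}-\theta)=\mathbb G_m\phi+r_m^\theta$, where $\hat\theta_{\rm init}$ uses $m$ outcomes, $r_m^\theta=o_p(1)$, and $\phi\in L_2^0(P_Y)$ is a gradient of $\theta$ in $\mathcal M_Y$.

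In Mao's notation, $\phi=-V(\theta_0)^{-1}\psi(\cdot;\theta_0)$. For $a\in L_2(P_X)$ and $b\in L_2(P_Y)$ put
$$\kappa_Xa=a-Pa-\Pi_Xa,\qquad \kappa_Yb=b-Pb-\Pi_Yb,\qquad \phi_{a,b}=\phi-\kappa_Xa-\kappa_Yb .$$
Let $\phi_*$ be the projection of $\phi$ onto $\mathcal H$, and let $\sigma^2(P)=\|\phi_*\|^2$. The functions $\kappa_Xa+\kappa_Yb$ are dense in the orthocomplement of $\mathcal H$ in $L_2^0(P)$. Therefore
$$\|\phi_{a,b}\|^2=\sigma^2(P)+\|\phi_{a,b}-\phi_*\|^2,\qquad \inf_{a,b}\|\phi_{a,b}\|^2=\sigma^2(P). \tag{2}$$

### 2.2. Joint tangent space and efficient score

Two measures of dependence decide whether $\mathcal H$ is the tangent space. One is the maximal correlation $\rho(P)=\sup_{a,b}\operatorname{corr}\{a(X),b(Y)\}$, which satisfies
$$1-\rho(P)=\inf_{a,b}\frac{\operatorname{var}(a+b)}{\operatorname{var}a+\operatorname{var}b}. \tag{3}$$
The other is the common $\sigma$-field $\mathcal C$. It consists of the events that agree $P$-almost surely both with some $\{X\in A\}$ and with some $\{Y\in B\}$.

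A nontrivial $\mathcal C$ forces $\rho=1$, but the converse fails. For instance, let $Y=X+\epsilon$, with $X$ following a Student $t$ law and $\epsilon$ independent Gaussian noise. The joint density is positive, so $\mathcal C$ is trivial. The correlation of $I(X>c)$ and $I(Y>c)$ nevertheless tends to one as $c\to\infty$.

The next two lemmas turn marginal perturbations into joint ones. Longer proofs are in Section 5.

**Lemma 1 (Hellinger stability).** *If $\rho(P)<1$, then any two laws $\nu_X,\nu_Y$ are the margins of a law $Q$ with*
$$h^2(Q,P)\le\frac{40}{1-\rho(P)}\{h^2(\nu_X,P_X)+h^2(\nu_Y,P_Y)\}.$$
*For no $P$ does this statement hold with a constant smaller than $1/\{1-\rho(P)\}$.*

**Lemma 2 (Second-order lifting).** *Let $P$ be arbitrary and $g\in L_2^0(P)$. Suppose that the laws $\nu_{X,t}$ satisfy*
$$\|\nu_{X,t}-(1+ts_X+t^2q_X)P_X\|_1=o(t^2), \tag{4}$$
*with $s_X=E(g\mid X)$ and $q_X\in L_1(P_X)$, and that $\nu_{Y,t}$ satisfy the analogous expansion. If $E(q_X\mid\mathcal C)=E(q_Y\mid\mathcal C)$, then these laws are the margins of a path with score $g$.*

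Call $\mathcal M_X$ *twice differentiable* at $P_X$ if, for each $s_X\in\mathcal H_X$, expansion (4) holds for some $q_X\in L_1(P_X)$ and some $\nu_{X,t}\in\mathcal M_X$. Define the term likewise for $\mathcal M_Y$.

**Theorem 1 (Efficient score).**

*(i) If $\rho(P)<1$, then for arbitrary marginal models*
$$\mathcal T=\{g\in L_2^0(P):E(g\mid X)\in\mathcal T_X,\ E(g\mid Y)\in\mathcal T_Y\},$$
*and the tangent space is $\mathcal H$.*

*(ii) If $\mathcal C$ is trivial and both marginal models are twice differentiable, then $\mathcal T=\mathcal H$.*

*In either case $\phi_*$ is the efficient influence function.*

*(iii) Both conditions on $P$ are necessary, provided $P_X$ is not concentrated on two points. If $\rho(P)=1$, there are marginal models through $P_X$ and $P_Y$ whose joint tangent space is a proper subspace of $\mathcal H$. These models have dimension at most one and are continuously differentiable in quadratic mean. If $\mathcal C$ is nontrivial, they can be chosen twice differentiable.*

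Even where the formula fails, $\sigma^2(P)$ is a lower bound once nearby laws are considered. Let $P^\delta=(1-\delta)P+\delta P_Y\times P_X$.

**Corollary 1 (A bound at every law).** *Assume (C1) and that $\mathcal T_X,\mathcal T_Y$ are linear. Let $\ell(x)\ge0$ be a bounded, continuous, nondecreasing function of $|x|$. For every $P\in\mathcal M$ and every estimator sequence $T_n$,*
$$\liminf_{\delta\downarrow0}\ \sup_I\ \liminf_{n\to\infty}\ \max_{g\in I}E_{Q_{n,g}}\ell[n^{1/2}\{T_n-\theta(Q_{n,g})\}]\ge E\ell\{\sigma(P)Z\}. \tag{5}$$
*Here $Z\sim N(0,1)$ and $I$ ranges over finite sets of scores at $P^\delta$. The law $Q_{n,g}$ is the point $t=n^{-1/2}$ on a path in $\mathcal M$ through $P^\delta$ with score $g$.*

*Proof.* The law $P^\delta$ has the margins of $P$, and $\rho(P^\delta)\le1-\delta$. By Theorem 1(i) its tangent set is linear and its efficiency bound is $\sigma^2(P^\delta)$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 25.21) gives the lower bound $E\ell\{\sigma(P^\delta)Z\}$ for fixed $\delta$.

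The functions $\phi_{a,b}$ do not depend on $\delta$. By (2), $\sigma^2(P^\delta)\ge(1-\delta)\sigma^2(P)$, and $\limsup_{\delta\downarrow0}\sigma^2(P^\delta)\le P\phi_{a,b}^2$ for every $a,b$. Thus $\sigma^2(P^\delta)\to\sigma^2(P)$. □

### 2.3. Augmented estimation without a working model

As in Mao (2024), we start from estimators $\hat E_Xa$ of $Pa$ and $\hat E_Yb$ of $Pb$ that are efficient in the marginal models. We take all estimators to be jointly measurable, with $\hat E_X0=\hat E_Y0=0$. For a sample of size $m$ define
$$r_m^X(a)=m^{1/2}(\hat E_Xa-Pa)-\mathbb G_m\Pi_Xa,\qquad \Lambda_m(f)=P\{f^2\min(1,m^{-1/2}|f|)\},$$
$$e_m^X(a)=E\{|r_m^X(a)|\wedge1\}+\Lambda_m(\kappa_Xa).$$
Define $e_m^Y(b)$ likewise, and set $e_m^\theta=E(|r_m^\theta|\wedge1)+\Lambda_m(\phi)$. Efficiency for a fixed $a$ says exactly that $e_m^X(a)\to0$. We need this uniformly over classes that may grow arbitrarily slowly.

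**(C2)** There are increasing classes $\mathcal A_m\subset L_2(P_X)$ and $\mathcal B_m\subset L_2(P_Y)$, containing zero and chosen without knowledge of $P$, such that $\sup_{\mathcal A_m}e_m^X\to0$ and $\sup_{\mathcal B_m}e_m^Y\to0$.

Conditions (C1) and (C2) concern only the margins. Together they imply
$$\varepsilon_m:=\sup_{k\ge m}\Big(e_k^\theta+\sup_{\mathcal A_k}e_k^X+\sup_{\mathcal B_k}e_k^Y\Big)\to0 .$$
Section 3 verifies (C2), for all functions bounded by $\log m$, in the three types of model that Mao considers.

For a subsample $S$, let
$$D_S(a,b)=(\mathbb P_S-\hat E_X)a+(\mathbb P_S-\hat E_Y)b,\qquad \hat\theta_S(a,b)=\hat\theta_{\rm init}-D_S(a,b),$$
with every term computed from $S$. Fix integers $m\le n/6$ and $N\ge1$. Divide the data into folds $I_1,I_2,I_3$ whose sizes $n_v$ differ by at most one. For each $v$, with indices modulo three, proceed as follows.

1. Using only $I_{v+1}$, form any list $\mathcal L_v\subset\mathcal A_m\times\mathcal B_m$ of at most $N$ pairs, including $(0,0)$.
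2. In $I_{v+2}$, take $2L$ disjoint blocks $S_1,S_1',\dots,S_L,S_L'$ of size $m$, where $L=\lfloor n/(6m)\rfloor$. Let $(\hat a_v,\hat b_v)$ maximize over $\mathcal L_v$ the criterion
$$\hat c_v(a,b)=\frac1L\sum_{l=1}^L\cos\Big[(m/2)^{1/2}\{\hat\theta_{S_l}(a,b)-\hat\theta_{S_l'}(a,b)\}\Big].$$

With $\hat\theta_{\rm init}$ now computed from all the data, the estimator is
$$\hat\theta=\hat\theta_{\rm init}-\sum_{v=1}^3\frac{n_v}{n}D_{I_v}(\hat a_v,\hat b_v). \tag{6}$$
The criterion estimates $\exp(-\|\phi_{a,b}\|^2/2)$. Because it is bounded, the remainders need no moments. Neither $\phi$ nor any projection has to be computed. Write $\hat\phi_v=\phi_{\hat a_v,\hat b_v}$.

**Theorem 2 (Global attainment).**

*(i) There is a universal constant $C$ such that, for every $P\in\mathcal M$ and each $v$,*
$$E\Big[\max_{\mathcal L_v}e^{-\|\phi_{a,b}\|^2/2}-e^{-\|\hat\phi_v\|^2/2}\Big]\le C\Big[\varepsilon_m+\Big\{\frac{m\log(2N)}n\Big\}^{1/2}\Big], \tag{7}$$
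$$E\Big[\Big|n^{1/2}(\hat\theta-\theta)-n^{-1/2}\sum_v\sum_{i\in I_v}\hat\phi_v(Y_i,X_i)\Big|\wedge1\Big]\le C\varepsilon_m. \tag{8}$$

*(ii) Assume (C1) and (C2) throughout $\mathcal M$. Let $m\to\infty$ and $m\log(2N)=o(n)$. Suppose that a countable set of pairs is dense in $L_2(P_X)\times L_2(P_Y)$ for every $P\in\mathcal M$, and that each of its members eventually belongs to the lists. Then, at every $P\in\mathcal M$,*
$$n^{1/2}(\hat\theta-\theta)=\mathbb G_n\phi_*+o_p(1),\qquad -2\log\hat c_v(\hat a_v,\hat b_v)\to_p\sigma^2(P). \tag{9}$$
*The estimator is regular. It is efficient wherever Theorem 1(i) or (ii) applies. In the setting of Corollary 1, it gives equality in (5) at every $P$.*

**Remark 1.** Simple functions with rational values over a countable generating algebra are dense in every $L_2$ space. Suppose the classes in (C2) eventually contain each of them. One may then enumerate the pairs, let $N\to\infty$, and list the admissible ones among the first $N/2$.

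The other places can hold truncated fits from working models or arbitrary learners. Even without density, (7) gives $\|\hat\phi_v\|^2\le\min_{\mathcal L_v}\|\phi_{a,b}\|^2+o_p(1)$. The selected variance is thus asymptotically no larger than that of the initial estimator or of any listed augmentation.

It is natural to ask whether uniformity is needed at all. Consider the following pointwise condition, and its analogue for $Y$.

**(P)** For each $a\in L_2(P_X)$, $r_m^X(a)=o_p(1)$. There are events $\Omega_m$, determined by the sample and of probability tending to one, such that $a\mapsto I(\Omega_m)\hat E_Xa$ is linear and continuous in probability on $L_2(P_X)$ for each $m$.

**Theorem 3 (One margin versus two).**

*(i) Assume (C1) and (P) for $X$. Let $\hat\mu_v$ be fitted outside $I_v$, with $\|\hat\mu_v-\mu^*\|\to_p0$ for some $\mu^*\in L_2(P_X)$. Then (6), with $(\hat a_v,\hat b_v)=(\hat\mu_v,0)$, has influence function $\phi-\kappa_X\mu^*$. This equals $\phi_*$ if $\mathcal M_Y$ is nonparametric and $\mu^*-E(\phi\mid X)$ is constant.*

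*(ii) There are marginal models and a mean $\theta=Pw(Y)$ such that (C1), and (P) for both margins, hold throughout $\mathcal M$, yet no estimator has influence function $\phi_*$ at every $P\in\mathcal M$. The failure occurs at a law whose tangent space is $\mathcal H$.*

Part (i) gives the expansion in Mao's Theorem 2 with no Donsker or uniformity condition on the regression fit. For a mean and Euclidean covariates, a universally consistent regression (Stone, 1977) makes it efficient at every law.

## 3. Applications

### 3.1. Margins following parametric models

Let $\mathcal M_X=\{P_{X,\gamma}\}$ and $\mathcal M_Y=\{P_{Y,\beta}\}$, with interior true values $\gamma=0$ and $\beta=0$. Assume that $\mathcal M_X$ is differentiable in quadratic mean with score $\dot l_X$ and nonsingular information. Assume also that $\|P_{X,\gamma}-P_X\|_1\to0$ implies $\gamma\to0$, and that
$$\|P_{X,\gamma}-(1+\gamma^{\rm T}\dot l_X+\gamma^{\rm T}W_X\gamma)P_X\|_1=o(|\gamma|^2) \tag{10}$$
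for an integrable matrix function $W_X$. Make the same assumptions for $Y$. The tangent set can then be found with no condition on the dependence.

**Proposition 1 (Exact tangent set).** *A function $g\in L_2^0(P)$ belongs to $\mathcal T$ if and only if $E(g\mid X)=u^{\rm T}\dot l_X$ and $E(g\mid Y)=v^{\rm T}\dot l_Y$ for vectors $u,v$ satisfying*
$$E(u^{\rm T}W_Xu-v^{\rm T}W_Yv\mid\mathcal C)\in\mathcal S, \tag{11}$$
*where $\mathcal S$ is the linear span of the entries of $E(\dot l_X\mid\mathcal C)$ and $E(\dot l_Y\mid\mathcal C)$.*

Condition (11) is the quadratic restriction that the intersection formula omits. Condition (C2) for parametric plug-in estimators is the case of Proposition 2 below in which $X_{\cdot2}$ is constant.

**Example 1 (Two Gaussian margins).** In the opening example, $\mathcal C$ is generated by $X$ and $\dot l_X=\dot l_Y=X$. Also $W_X=(X^2-1)/2$ and $W_Y=X^2-1$. Necessarily $u=v$, so (11) requires $u^2(X^2-1)$ to be a multiple of $X$. Hence $\mathcal T=\{0\}$, although $\mathcal H$ is the span of $X$.

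### 3.2. Covariates following a conditional model

Let $X_{\cdot1}$ have conditional density $p(x_1\mid x_2;\gamma)$ given $X_{\cdot2}$ with respect to a measure $\eta$, and leave the law of $X_{\cdot2}$ unrestricted. For a regular model with score $\dot l$ and nonsingular information $I_\gamma$, we have $\mathcal H_X=\operatorname{span}(\dot l)\oplus L_2^0(P_{X_{\cdot2}})$. Mao (2024, §3.2) uses
$$\hat E_Xa=\mathbb P_m\int a(x_1,X_{\cdot2})p(x_1\mid X_{\cdot2};\hat\gamma)\,d\eta(x_1).$$

**Proposition 2 (Conditional models).** *Suppose $P|\dot l|^3<\infty$ and $\hat\gamma-\gamma=I_\gamma^{-1}\mathbb P_m\dot l+O_p(m^{-1})$. Suppose also that, for small $u$ and an integrable $M$,*
$$\int|p(x_1\mid x_2;\gamma+u)-(1+u^{\rm T}\dot l)p(x_1\mid x_2;\gamma)|\,d\eta(x_1)\le M(x_2)|u|^2 .$$
*Then (C2) holds for $X$ with $\mathcal A_m=\{a:|a|\le\log m\}$. If the submodel with $P_{X_{\cdot2}}$ fixed has an expansion of the form (10) about the true $\gamma$, then $\mathcal M_X$ is twice differentiable.*

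### 3.3. Mutually independent covariates

Let $X$ have $p$ independent components with unrestricted laws. Let $\hat E_Xa$ integrate $a$ against the product of the $p$ empirical margins. This is the estimator of Mao (2024, §3.3), also studied as a product-form estimator by Kuntz, Crucinio and Johansen (2022).

**Proposition 3 (Any number of independent covariates).** *This model is twice differentiable. If $|a|\le B$ with $B\ge1$, then $e_m^X(a)\le65B^3m^{-1/2}$ for every $p$.*

*Suppose further that $\mathcal M_Y$ is the nonparametric model on $[-1,1]$, that $\theta=EY$, and that $\hat\theta_{\rm init}$ is the sample mean. Use lists of pairs $(a,0)$ with $|a|\le1$, and take $m=\lceil\{n/\log(2N)\}^{1/2}\rceil$ with $n\ge100$. With $\mu=E(Y\mid X)$ and a universal $C$,*
$$E\big[|n^{1/2}(\hat\theta-\theta)-\mathbb G_n\phi_*|\wedge1\big]\le C\max_v\Big(E\min_{\mathcal L_v}\|a-\mu\|^2\Big)^{1/2}+C\Big\{\frac{\log(2N)}n\Big\}^{1/8}.$$

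Thus $p$ may grow at any rate. Efficiency requires only that the best of $e^{o(n)}$ learners be consistent, however slowly.

## 4. Discussions

The dependence between outcome and covariates plays different roles in the bound and in its attainment. It determines whether marginal scores can be realized jointly, as Theorem 1 shows. It does not enter the hypotheses of Theorem 2. What can prevent attainment is a lack of uniformity in the marginal problem.

At laws where the tangent space is smaller than $\mathcal H$, our optimality claim is (5). We do not claim efficiency relative to the smaller space. Proposition 1 identifies that space for smooth parametric margins, but we have no comparable description for arbitrary models when $\rho=1$.

The limit (9) is pointwise in $P$, and its speed depends on how well the lists approximate the optimal augmentation. The generic lists of Remark 1 establish attainability; a practical implementation would add good fitted candidates. As in Mao (2024), validity requires correct marginal models.

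## 5. Proofs and technical details

### 5.1. Preliminaries

Directly from differentiability in quadratic mean, a path with score $g$ satisfies $h(P_t,P)=O(t)$ and $\|P_t-(1+tg)P\|_1=o(t)$. Its $P$-singular part has mass $o(t^2)$. Two paths with the same score are $o(t)$ apart in Hellinger distance.

If $k_t\to g$ in $L_2(P)$ and $1+tk_t\ge0$, then
$$t^{-1}(\sqrt{1+tk_t}-1)=k_t/(\sqrt{1+tk_t}+1)\to g/2\quad\text{in }L_2(P).$$
Hence any laws within Hellinger distance $o(t)$ of $(1+tk_t)P$ form a path with score $g$.

For $g\in L_2^0(P)$, let $g_t$ be the centered version of $gI\{|g|\le1/(4t)\}$. Then
$$|tg_t|\le1/2,\qquad\|g_t-g\|\to0,\qquad\|g_t-g\|_1=o(t). \tag{12}$$
The last property holds because $P|g|I\{|g|>1/(4t)\}\le4tPg^2I\{|g|>1/(4t)\}$.

Writing $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ for densities gives, for bounded $f$,
$$|Qf-Pf|\le2\|f\|\,h(Q,P)+\sup|f|\,h^2(Q,P). \tag{13}$$

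**Lemma 3 (Rounding).** *For a finite measure $R$ and laws $\nu_X,\nu_Y$, there is a law $Q$ with these margins such that*
$$\|Q-R\|_1\le2(\|R_X-\nu_X\|_1+\|R_Y-\nu_Y\|_1).$$

*Proof.* Multiply $R$ by $d(R_X\wedge\nu_X)/dR_X$ to obtain $R'$. This removes mass $\|(R_X-\nu_X)_+\|_1$. Multiply $R'$ by $d(R'_Y\wedge\nu_Y)/dR'_Y$ to obtain $R''$. Since $R'_Y\le R_Y$, this removes mass $d\le\|R_Y-\nu_Y\|_1$.

The deficits $\nu_X-R''_X$ and $\nu_Y-R''_Y$ are nonnegative, with common mass $d'=\|(\nu_X-R_X)_+\|_1+d$. If $d'>0$, add their product divided by $d'$. The result has the required margins, and the total change is at most $\|R_X-\nu_X\|_1+2d$. □

### 5.2. Proof of Lemma 1

Let $\Gamma g=(E(g\mid X),E(g\mid Y))$, a map from $L_2^0(P)$ to $L_2^0(P_X)\times L_2^0(P_Y)$. Its adjoint sends $(a,b)$ to $a+b$. By (3), $\Gamma\Gamma^*\ge1-\rho$. Thus $G=\Gamma^*(\Gamma\Gamma^*)^{-1}$ is a right inverse of $\Gamma$ with squared norm at most $1/(1-\rho)$.

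Write $h_X=h(\nu_X,P_X)$, $h_Y=h(\nu_Y,P_Y)$ and $\delta^2=h_X^2+h_Y^2$. Let $r$ be the density of the $P_X$-continuous part of $\nu_X$, and let $u$ be the centered version of $r\wedge2$. For $r\ge0$,
$$(r\wedge2-1)^2\le6(\sqrt r-1)^2,\qquad(r-2)_+\le2(\sqrt r-1)^2 .$$
The first inequality gives $\|u\|^2\le6h_X^2$. By the second, the nonnegative measure $\nu_X-(r\wedge2)P_X$ has mass at most $2h_X^2$, singular part included. Therefore $\|\nu_X-(1+u)P_X\|_1\le4h_X^2$. Define $v$ likewise for $Y$.

Put $g=G(u,v)$, so that $\|g\|^2\le6\delta^2/(1-\rho)$, and let $R=(1+g)_+P$. Then $h(R,P)\le\|g\|$. Since $(-1-g)_+\le g^2/4$,
$$\|R_X-\nu_X\|_1+\|R_Y-\nu_Y\|_1\le4\delta^2+\|g\|^2/2 .$$
Lemma 3 gives a coupling $Q$ with $h^2(Q,R)\le8\delta^2+\|g\|^2$. Hence $h(Q,P)\le(\sqrt6+\sqrt{14})\delta/\sqrt{1-\rho}$, which proves the inequality.

Suppose the statement holds with a finite constant $K$. Take bounded centered $a,b$, and put $A=\|a\|^2+\|b\|^2$. The margins $(1+ta)P_X$ and $(1+tb)P_Y$ have $\delta^2=t^2A/4+o(t^2)$, and every coupling of them has $Q(a+b)=tA$. Applying (13) and letting $t\to0$ gives $A\le K\|a+b\|^2$. Bounded functions are dense, so (3) yields $1-\rho\ge1/K$. □

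### 5.3. Proof of Lemma 2

Consider the subspace of $L_1(P_X)\times L_1(P_Y)$ formed by the pairs $(E(q\mid X),E(q\mid Y))$ with $q$ bounded. A continuous linear functional vanishing on it is a pair of bounded functions $(a,b)$ with $P\{q(a+b)\}=0$ for all bounded $q$. Then $a(X)=-b(Y)$ almost surely, so $a$ is $\mathcal C$-measurable. The value of the functional at $(q_X,q_Y)$ is therefore $P\{a(q_X-q_Y)\}=0$. By the Hahn–Banach theorem, $(q_X,q_Y)$ lies in the closure of the subspace.

Run through an approximating sequence slowly enough to obtain bounded $q_t$ with $t\sup|q_t|\to0$, $E(q_t\mid X)\to q_X$ and $E(q_t\mid Y)\to q_Y$ in $L_1$. For small $t$, the measure $R_t=(1+tg_t+t^2q_t)P$ is nonnegative. By (4) and (12), its margins are within $o(t^2)$ of $\nu_{X,t}$ and $\nu_{Y,t}$.

Lemma 3 gives couplings $Q_t$ with $h(Q_t,R_t)=o(t)$. Since $g_t+tq_t\to g$ in $L_2$, they form a path with score $g$. □

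### 5.4. Proof of Theorem 1

*Part (i).* One inclusion was noted before (1). For the other, let $\nu_{X,t}$ and $\nu_{Y,t}$ be paths in the marginal models with scores $E(g\mid X)$ and $E(g\mid Y)$. The laws $P'_t=(1+tg_t)P$ have score $g$, so their margins are within Hellinger distance $o(t)$ of these paths.

Variances under $P'_t$ lie between $1/2$ and $3/2$ times those under $P$. By (3), $1-\rho(P'_t)\ge\{1-\rho(P)\}/3$. Lemma 1, applied at $P'_t$, gives $Q_t\in\mathcal M$ with $h(Q_t,P'_t)=o(t)$. Hence $g\in\mathcal T$.

Now let $g\in\mathcal H$ and $\Gamma g=(u,v)$. Write
$$g=(g-G\Gamma g)+G(u,0)+G(0,v).$$
The first term is in the kernel of $\Gamma$, and so in $\mathcal T$. The map $u\mapsto G(u,0)$ is linear and continuous and sends $\mathcal T_X$ into $\mathcal T$. It therefore sends $\mathcal H_X$ into the closed span of $\mathcal T$. The same holds for the last term.

*Part (ii).* In (4), $Pq_X=0$ because $\nu_{X,t}$ has mass one. Likewise $Pq_Y=0$. When $\mathcal C$ is trivial, Lemma 2 therefore applies to every $g\in\mathcal H$.

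*Part (iii).* Both constructions use a nonzero, bounded, centered $s(X)$ and the models
$$\mathcal M_X=\{(1+\gamma s+e_\gamma)P_X:|\gamma|<c\},\qquad\mathcal M_Y=\{(1+\beta\tilde s)P_Y:|\beta|<c\}.$$
Here $\tilde s=E(s\mid Y)$ and $c$ is small. The function $e_\gamma(X)$ is centered, with $\|e_\gamma\|=o(|\gamma|)$ and $\sup|e_\gamma|\to0$ as $\gamma\to0$.

For small $c$, $\|\gamma s+e_\gamma\|_1\ge|\gamma|\|s\|_1/2$. It follows that the marginal tangent spaces are spanned by $s$ and $\tilde s$, so $s\in\mathcal H$. It also follows that a path $Q_t$ in $\mathcal M$ with score $g$ has parameters $\gamma(t)=ut+o(t)$ and $\beta(t)=O(t)$, with $E(g\mid X)=us$. (Take $\beta(t)=0$ if $\tilde s=0$.) We shall force $u=0$. All joint scores are then orthogonal to $s$, which proves the claim.

Suppose first that $\mathcal C$ is nontrivial. Choose nonzero, bounded, centered $a,b$ with $a(X)=b(Y)$ almost surely. The bounded functions of $X$ have dimension at least three, so we can choose $s$ with $Psa=0$. Set $e_\gamma=\gamma^2a$; both models are then twice differentiable. Since $P\tilde sb=Psa=0$,
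$$Q_t(a-b)=\gamma(t)^2\|a\|^2 .$$
The bounded function $a-b$ vanishes $P$-almost surely, so the left side is $o(t^2)$. Thus $u=0$.

Suppose next only that $\rho=1$. Choose bounded centered $a_k(X),b_k(Y)$ of norm one such that $f_k=a_k-b_k$ has $\|f_k\|\to0$. Pass to a subsequence along which $a_k$ converges weakly, and choose $s$ orthogonal to the limit. Then $Psa_k\to0$ and $Psb_k\to0$. Choose positive $\eta_k\to0$, and then positive $\gamma_k$ with $\gamma_{k+1}\le\gamma_k/8$, such that
$$\|f_k\|+|Psa_k|+|Psb_k|=o(\eta_k),\qquad\gamma_k(\sup|a_k|+\sup|b_k|)=o(\eta_k).$$
Let $\chi$ be smooth with $0\le\chi\le1$, supported in $(1/2,4)$, and equal to one on $[1,3]$. Set
$$e_\gamma=\sum_k\eta_k\gamma_k\,\chi(|\gamma|/\gamma_k)\,a_k .$$
The summands have disjoint supports in $\gamma$. On the $k$th support, $\|e_\gamma\|\le2\eta_k|\gamma|$ and $\|\partial e_\gamma/\partial\gamma\|=O(\eta_k)$. The densities are thus continuously differentiable in $L_2$, continuous in the supremum norm, and bounded away from zero. So the model is continuously differentiable in quadratic mean.

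If $u\ne0$, take $t_k=2\gamma_k/|u|$, so that $|\gamma(t_k)|/\gamma_k\to2$. For large $k$,
$$Q_{t_k}f_k=\gamma(t_k)Psa_k+\eta_k\gamma_k-\beta(t_k)Psb_k=\eta_k\gamma_k\{1+o(1)\}.$$
But $Pf_k=0$ and $h(Q_{t_k},P)=O(\gamma_k)$, so (13) makes the left side $o(\eta_k\gamma_k)$. This contradiction gives $u=0$. □

### 5.5. Proof of Theorem 2

We first show that, for $f\in L_2^0(P)$ and $t=(2m)^{-1/2}$,
$$\Big||Pe^{itf}|^{2m}-e^{-\|f\|^2/2}\Big|\le2\Lambda_m(f). \tag{14}$$
We may assume $\Lambda=\Lambda_m(f)\le1$. Taylor's formula gives
$$|Pe^{itf}-1+t^2\|f\|^2/2|\le t^2\Lambda,\qquad|e^{-t^2\|f\|^2/2}-1+t^2\|f\|^2/2|\le t^4\|f\|^4/8 .$$
Since $|x^{2m}-y^{2m}|\le2m|x-y|$ on $[0,1]$, the left side of (14) is at most $\Lambda+\|f\|^4/(16m)$. Splitting at $|f|=m^{1/2}$ gives $\|f\|^2\le\Lambda+(m^{1/2}\Lambda)^{2/3}$. Hence $\|f\|^4\le4m\Lambda$, and (14) follows.

*Part (i).* Condition on $I_{v+1}$, which fixes the list. On a block $S$,
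$$m^{1/2}\{\hat\theta_S(a,b)-\theta\}=\mathbb G_m\phi_{a,b}+r_m^\theta+r_m^X(a)+r_m^Y(b). \tag{15}$$
Because $|\cos x-\cos y|\le2(|x-y|\wedge1)$, removing the remainders from both blocks changes the expected cosine by at most $4\varepsilon_m$. Without the remainders, independence of the blocks makes the expected cosine $|Pe^{it\phi_{a,b}}|^{2m}$. Moreover,
$$\Lambda_m(\phi_{a,b})\le27\{\Lambda_m(\phi)+\Lambda_m(\kappa_Xa)+\Lambda_m(\kappa_Yb)\}\le27\varepsilon_m .$$
Let $\Delta_v=\max_{\mathcal L_v}|\hat c_v(a,b)-e^{-\|\phi_{a,b}\|^2/2}|$. By (14) and Hoeffding's maximal inequality for $N$ averages of $L$ independent variables in $[-1,1]$,
$$E\Delta_v\le58\varepsilon_m+\{2\log(2N)/L\}^{1/2}. \tag{16}$$
The quantity inside the expectation in (7) is at most $2\Delta_v$, and $L\ge n/(12m)$. This proves (7).

The difference in (8) equals
$$r_n^\theta+\sum_v(n_v/n)^{1/2}\{r_{n_v}^X(\hat a_v)+r_{n_v}^Y(\hat b_v)\},$$
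with the $v$th term computed on $I_v$. The selected pair is independent of $I_v$ and lies in $\mathcal A_{n_v}\times\mathcal B_{n_v}$. Conditioning on it, for each term separately, proves (8).

*Part (ii).* By density and (2), $\min_{\mathcal L_v}\|\phi_{a,b}\|^2\to\sigma^2(P)$. Then (7) and (2) give $\|\hat\phi_v-\phi_*\|\to_p0$. Given the other folds, $n^{-1/2}\sum_{i\in I_v}(\hat\phi_v-\phi_*)(Y_i,X_i)$ has mean zero and variance at most $\|\hat\phi_v-\phi_*\|^2$. It is therefore $o_p(1)$, and (8) gives the expansion in (9). The variance estimator is consistent by (16).

For $g\in\mathcal T$, (1) gives $P\phi_*g=P\phi g$. Thus $\phi_*$ is a gradient in $\mathcal M$, and Le Cam's third lemma gives regularity. Applying this at each $P^\delta$, and using $\sigma^2(P^\delta)\to\sigma^2(P)$, gives equality in (5). □

### 5.6. Proof of Theorem 3

*Part (i).* The maps $U_ma=I(\Omega_m)r_m^X(a)$ are continuous and linear from $L_2(P_X)$ to the topological vector space of random variables under convergence in probability. They converge pointwise, so they are pointwise bounded. The Banach–Steinhaus theorem (Rudin, 1991, Theorem 2.6) says that such a family of maps on a Banach space is equicontinuous. That is,
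$$\lim_{\delta\downarrow0}\ \sup_m\ \sup_{\|a\|\le\delta}E(|U_ma|\wedge1)=0 .$$
Conditioning on the data outside $I_v$ gives $U_{n_v}(\hat\mu_v-\mu^*)=o_p(1)$, and hence $r_{n_v}^X(\hat\mu_v)=o_p(1)$. Chebyshev's inequality gives $\mathbb G_{n_v}\kappa_X(\hat\mu_v-\mu^*)=o_p(1)$ on the same fold. The expansion follows.

If $\mathcal M_Y$ is nonparametric, the orthocomplement of $\mathcal H$ is the range of $\kappa_X$. Then $\phi_*=\phi-\kappa_XE(\phi\mid X)$.

*Part (ii): the model.* Put $p_k=2^{-k-1}$ and $q_k=64^{-k}$ for $k\ge1$. Let $\Xi$ consist of the sequences $\tau$ with $0\le\tau_k\le q_k$ such that $\tau_l\le\tau_k/2$ whenever $l>k$ and $\tau_k>0$. Using distinct symbols for the states, define $P_\tau$ by the following table.

| Atom | Mass |
|---|---|
| $(y_k,x_k)$ | $p_k$ |
| $(y_k',x_k)$ | $q_k+4^{-k}\tau_k$ |
| $(y_0,z_{k,\tau_k})$ | $\tau_k^2$ |
| $(y_0,x_0)$ | the remainder, which exceeds $1/4$ |

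Observing the state $z_{k,\tau_k}$ reveals $\tau_k$. Let $w(y_k')=4^k$, and $w=0$ elsewhere. Take $\mathcal M_X$ to be the set of $X$-margins of the $P_\tau$, and
$$\mathcal M_Y=\{P_Y:P_Y(y_k)=p_k\text{ for all }k\ge1,\ P_Yw^2<1\}.$$
Every $P_\tau$ lies in $\mathcal M$, and the sample mean of $w$ satisfies (C1). Also
$$\theta(P_\tau)=\theta(P_0)+\sum_k\tau_k. \tag{17}$$

*The marginal estimators.* Let $F$ be the complement of $\{y_k:k\ge1\}$. Then $\mathcal H_Y$ consists of the centered functions that vanish off $F$. Define $\hat E_Yb$ as $\sum_kp_kb(y_k)$ plus half the sample average of $b$ within $F$, with an empty average set to zero. Its influence function is $I_F\{b-E(b\mid F)\}=\Pi_Yb$, so (P) holds for $Y$.

Consider a path in $\mathcal M_X$ with parameters $\tau(t)$. If $\tau_k>0$, convergence in total variation forces $\tau_k(t)=\tau_k$ for small $t$. If $\tau_k=0$, then $\tau_k(t)^2$ is singular mass, so $\tau_k(t)=o(t)$. The score therefore vanishes at every atom other than $x_0$. Being centered, it vanishes there too. Hence $\mathcal H_X=\{0\}$.

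Set $\hat\tau_k=\tau_k$ if $z_{k,\tau_k}$ is observed, and $\hat\tau_k=0$ otherwise. Let $\hat E_Xa=P_{\hat\tau}a$. This map is linear, and it is continuous because $P_{\hat\tau}\le2P_\tau$. With $u_{mk}=m^{1/2}\tau_ke^{-m\tau_k^2}$,
$$m^{1/2}E|\hat E_Xa-P_\tau a|\le\sum_ku_{mk}\big\{4^{-k}|a(x_k)-a(x_0)|+\tau_k|a(z_{k,\tau_k})-a(x_0)|\big\}.$$
For $a\in L_2(P_X)$, the sequence in braces is square summable. The positive numbers $m\tau_k^2$ decrease by factors of at least four, so $(u_{mk})_k$ is bounded in $\ell_2$ uniformly in $m$. It tends to zero coordinatewise, and hence weakly. The sum thus tends to zero, and (P) holds for $X$.

At $P_\tau$, any $g\in\mathcal H$ vanishes at $(y_k,x_k)$ by the restriction on $Y$. It then vanishes everywhere because $E(g\mid X)=0$. Hence $\mathcal T=\mathcal H=\{0\}$ and $\phi_*=0$.

*Impossibility.* Suppose that $n^{1/2}\{T_n-\theta(P_\tau)\}\to_p0$ for every $\tau\in\Xi$. We choose the coordinates of a sequence $\tau$ one at a time.

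Let $P$ be the law with the first $k-1$ coordinates already chosen and the rest zero. Let $P'$ differ from it by $\tau_k=n^{-1/2}$. The density $r$ of the $P$-continuous part of $P'$ satisfies $Pr=1-1/n$ and
$$Pr^2\le1+P(r-1)^2\le1+C_k/n,$$
with $C_k$ free of $n$. Let $F_n=\{|T_n-\theta(P)|\le n^{-1/2}/2\}$. By the Cauchy–Schwarz inequality,
$$(P')^n(F_n)\ge(1-1/n)^n-\{e^{C_k}P^n(F_n^c)\}^{1/2}\to e^{-1}.$$
Choose $n_k$ so large that this probability exceeds $1/3$ and
$$\tau_k=n_k^{-1/2}\le\min\{q_k,\ 2^{-k}/(12n_{k-1})\},\qquad n_0=1 .$$

The resulting $\tau$ belongs to $\Xi$. Coordinate $j$ moves mass at most $\tau_j$, so all later choices change the probability of $F_{n_k}$ by at most $n_k\sum_{j>k}\tau_j\le1/12$. By (17), under $P_\tau$,
$$\Pr\{\theta(P_\tau)-T_{n_k}\ge n_k^{-1/2}/2\}\ge1/4\quad\text{for every }k .$$
This contradicts the assumed convergence. □

### 5.7. Proof of Proposition 1

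Let $Q_t$ be a path in $\mathcal M$ with score $g$ and marginal parameters $\gamma_t,\beta_t$. These tend to zero. Nonsingular information, (10) and differentiability of the margins in total variation give $\gamma_t/t\to u$ and $\beta_t/t\to v$, where $u,v$ represent the marginal scores.

If $\{X\in A\}=\{Y\in B\}$ almost surely under $P$, then $|Q_t(X\in A)-Q_t(Y\in B)|$ is at most the singular mass of $Q_t$. This is $o(t^2)$ uniformly over such pairs of sets. By (10),
$$\big\|E\{\gamma_t^{\rm T}\dot l_X-\beta_t^{\rm T}\dot l_Y+t^2(u^{\rm T}W_Xu-v^{\rm T}W_Yv)\mid\mathcal C\}\big\|_1=o(t^2).$$
Divide by $t^2$. Since $\mathcal S$ is finite dimensional, and hence closed, (11) follows.

Conversely, (11) provides vectors $u',v'$ for which
$$q_X=u'^{\rm T}\dot l_X+u^{\rm T}W_Xu,\qquad q_Y=v'^{\rm T}\dot l_Y+v^{\rm T}W_Yv$$
have the same conditional expectation given $\mathcal C$. Apply Lemma 2 with $\gamma_t=tu+t^2u'$ and $\beta_t=tv+t^2v'$. □

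### 5.8. Proof of Proposition 2

Let $|a|\le B$ and $c_a=E(a\dot l\mid X_{\cdot2})$. Then
$$\Pi_Xa=E(a\mid X_{\cdot2})-Pa+(Pc_a)^{\rm T}I_\gamma^{-1}\dot l .$$
Write $d=\hat\gamma-\gamma$. On an event of probability tending to one that does not depend on $a$,
$$|r_m^X(a)|\le|d|\,|\mathbb G_mc_a|+m^{1/2}|Pc_a|\,|d-I_\gamma^{-1}\mathbb P_m\dot l|+m^{1/2}B|d|^2\,\mathbb P_mM .$$
Both $E|\mathbb G_mc_a|^2$ and $|Pc_a|^2$ are at most $B^2P|\dot l|^2$. So $r_m^X(a)=O_p(Bm^{-1/2})$, with tightness uniform over $a$. Also $\Lambda_m(\kappa_Xa)\le m^{-1/2}P|\kappa_Xa|^3=O(B^3m^{-1/2})$. Taking $B=\log m$ proves (C2).

For a score $u^{\rm T}\dot l+s(X_{\cdot2})$, use the parameter $\gamma+tu$ and the law $(1+ts_t)P_{X_{\cdot2}}$, with $s_t$ as in (12). Multiplying the expansions gives (4) with $q_X=u^{\rm T}W_Xu+s\,u^{\rm T}\dot l$. Here $s_t\dot l\to s\dot l$ in $L_1$ by the Cauchy–Schwarz inequality, and $ts_tW_X\to0$ in $L_1$ by dominated convergence. □

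### 5.9. Proof of Proposition 3

For a score $\sum_js_j(X_{\cdot j})$, take the density $\prod_j(1+ts_{j,t})$. Independence and (12) give (4) with $q_X=\sum_{j<l}s_js_l$.

Let $a=\sum_Ja_J$ be the Hoeffding decomposition over subsets $J$ of the coordinates, so that $\Pi_Xa=\sum_{|J|=1}a_J$. For nonempty $J$, the variables $\hat E_Xa_J$ are centered and mutually orthogonal, with variances $m^{-|J|}\|a_J\|^2$. Thus
$$E\,r_m^X(a)^2=\sum_{|J|\ge2}m^{1-|J|}\|a_J\|^2\le B^2/m .$$
The summands of $\Pi_Xa$ are independent, centered and bounded by $2B$, with total variance at most $B^2$. Hence $P(\Pi_Xa)^4\le7B^4$, and $\kappa_Xa$ has $L_4$ norm at most $4B$. This gives $\Lambda_m(\kappa_Xa)\le64B^3m^{-1/2}$ and the bound on $e_m^X(a)$.

For the last assertion, we may assume $\log(2N)\le n$. Use the classes $\mathcal A_k=\{a:|a|\le1\}$ and $\mathcal B_k=\{0\}$, for which $\varepsilon_m\le Cm^{-1/2}$. The right side of (7) is then at most $C\{\log(2N)/n\}^{1/4}$.

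All the variances $\|\phi_{a,0}\|^2$ lie in $[0,4]$, where the slope of $e^{-x/2}$ is bounded away from zero. Since $\phi_{a,0}-\phi_*=\kappa_X(\mu-a)$, (2) and (7) yield
$$E\|\hat\phi_v-\phi_*\|^2\le E\min_{\mathcal L_v}\|a-\mu\|^2+C\{\log(2N)/n\}^{1/4}.$$
Combining this with (8) and the conditional variance bound in Section 5.5 proves the result. □

## References

Altschuler, J., Weed, J. and Rigollet, P. (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *Adv. Neural Inf. Process. Syst.* **30**.

Berrett, T. B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.

Bickel, P. J., Ritov, Y. and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Ann. Statist.* **19** 1316–1346.

Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.* **15** 1548–1562.

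Kuntz, J., Crucinio, F. R. and Johansen, A. M. (2022). Product-form estimators: exploiting independence to scale up Monte Carlo. *Stat. Comput.* **32** 12.

Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* **16** 483–520.

Liu, L., Mehta, R., Pal, S. and Harchaoui, Z. (2024). The benefits of balance: from information projections to variance reduction. arXiv:2408.15065.

Mao, L. (2024). Robust improvement of efficiency using information on covariate distribution. *Electron. J. Stat.* **18** 4640–4666.

Medovikov, I., Panchenko, V. and Prokhorov, A. (2024). Efficient estimation of parameters in marginals in semiparametric multivariate models. arXiv:2401.17334.

Nabi, R., Guo, A. and Liu, L. (2026). Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602.

Peng, H. and Schick, A. (2004). Estimation of linear functionals of bivariate distributions with parametric marginals. *Statist. Decisions* **22** 61–77.

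Peng, H. and Schick, A. (n.d.). Improving efficient marginal estimators in bivariate models with parametric marginals. Author version, https://math.iupui.edu/~hanxpeng/para-imp.pdf.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* **22** 2031–2050.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18** 925–938.

Rubin, D. B. and van der Laan, M. J. (2008). Empirical efficiency maximization: improved locally efficient covariate adjustment in randomized experiments and survival analysis. *Int. J. Biostat.* **4** Article 5.

Rudin, W. (1991). *Functional Analysis*, 2nd ed. New York: McGraw-Hill.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14** 1139–1151.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–620.

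van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.
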